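# Cube-Root Label Search for Primal and Dual Sparse Extreme Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the training of Elastic-Net multiclass and multilabel SVMs with $N$ samples and a very large number $K$ of labels, where the dominant cost is the search for violating labels. Call $NK$ label scores one *sweep*. After $s$ sweeps of search, the Frank-Wolfe method of PD-Sparse (Yen et al., 2016) has error $O(1/s)$, with or without label subsampling, and accelerated methods have error $O(1/s^2)$. We give a variant of PD-Sparse with error $O(1/s^3)$ in the extreme regime $K=\Omega(N)$. It keeps the original $O(1/T)$ bound after $T$ passes, but all its searches together cost $O((NT/\min\{N,K\})^{1/3})$ sweeps instead of $T$. We also show that, if active labels are never discarded, searching a random $1/\nu$ fraction of the labels gives error $O(1/T+\nu^2/T^2)$ instead of $O(\nu/T)$. Neither result assumes a sparse solution, strict complementarity or an error bound.

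## 1. Introduction

In Extreme Classification, the number of labels is often comparable to the number of samples. For example, the LSHTC1, LSHTC-wiki and EUR-Lex data sets used by Yen et al. (2016) all have $N<8K$. Scoring every label on every sample is then expensive even once, so a training method should do it as few times as possible.

PD-Sparse (Yen et al., 2016) solves the dual problem by a Fully-Corrective Block-Coordinate Frank-Wolfe (FC-BCFW) method, building on Lacoste-Julien et al. (2013). Their Theorem 1 gives error $O(1/T)$ after $T$ passes, each of which searches all labels. Their Theorem 2 searches a $1/\nu$ fraction of the labels but needs $\nu$ times as many passes, so the total amount of search is unchanged. The same factor appears in the subsampled method of Kerdreux et al. (2018). Caching old labels helps in practice (Shah et al., 2015; Osokin et al., 2016), but those analyses retain the original rate.

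Another line of work uses acceleration. Accelerated coordinate methods (Lin et al., 2014; Fercoq & Richtárik, 2015) reach accuracy $\epsilon$ on the same dual in $O(\epsilon^{-1/2})$ sweeps. Smoothing and primal-dual methods (Pillutla et al., 2019; Song et al., 2021) and accelerated Frank-Wolfe methods (Lan & Zhou, 2016; Garber, 2025) have the same exponent in their gradient counts. To our knowledge, it is the best exponent known for this problem with a sweep count that does not grow with $N$. It is optimal when each sample's loss is a black box (Woodworth & Srebro, 2016). Linear rates, such as those of Lei et al. (2019) and Garber (2026), depend on further smoothness or growth constants. Carmon et al. (2021) go below the accelerated number of passes for a *single* maximum of many functions. Their bound depends on the radius of the whole parameter vector, which in our problem grows like $\sqrt N$.

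In this paper we lower the exponent from $1/2$ to $1/3$ when $K=\Omega(N)$, without momentum. We never remove a label from an active set, and we sample each label at a rate proportional to a bound on its violation. The expected error from missing a label is then charged to the probability of inserting it. Each label is inserted at most once per sample, so the search errors have a bounded sum over the entire run. The violation bounds come from rare snapshots of the model, and we prove that they are small on average.

Several ingredients have precedents. Sampling constraints while retaining violators goes back to Clarkson (1995). Johnson & Guestrin (2017) skip computations using the distance to a reference point, and Carmon et al. (2019) sample according to the difference from a reference point. Our layering of overloaded labels is inspired by Chan (2010).

## 2. Problem Formulation

We use the formulation of Yen et al. (2016). Sample $i\in[N]$ has a feature vector $x_i\in\mathbb R^D$, which is the $i$-th row of $X$. Its labels are split into nonempty sets $\mathcal P_i$ (positive) and $\mathcal N_i$ (negative). For $W=[w_1,\dots,w_K]$, $C>0$ and $\lambda\ge0$, the primal objective is

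$$P(W)=\Omega(W)+C\sum_{i=1}^N\max_{k\in\mathcal N_i,\;l\in\mathcal P_i}\big(1+\langle w_k-w_l,x_i\rangle\big)_+,\qquad \Omega(W)=\tfrac12\|W\|_F^2+\lambda\|W\|_1 .$$

**Dual Problem.** Let $\alpha\in\mathbb R^{N\times K}$ have rows $\alpha_i$, and let $e_i$ be the indicator vector of $\mathcal N_i$. The conjugate $\Omega^*(V)=\frac12\|\mathrm{prox}_{\lambda\|\cdot\|_1}(V)\|_F^2$ is convex, and its gradient is the 1-Lipschitz soft-thresholding map. The dual problem is

$$\min_{\alpha_i\in\mathcal C_i}\;G(\alpha)=\Omega^*(X^T\alpha)+\sum_{i=1}^N\langle e_i,\alpha_i\rangle, \tag{1}$$

where

$$\mathcal C_i=\Big\{\beta:\ \beta_k\ge0\text{ on }\mathcal P_i,\ \ \beta_k\le0\text{ on }\mathcal N_i,\ \ \sum_{k\in\mathcal P_i}\beta_k=\sum_{k\in\mathcal N_i}|\beta_k|\le C\Big\}.$$

With $W(\alpha)=\nabla\Omega^*(X^T\alpha)$, the block gradient is $\nabla_iG(\alpha)=W(\alpha)^Tx_i+e_i$. Each $\mathcal C_i$ has diameter at most $R=2C$. Fix a minimizer $\alpha^*$ with value $G^*$, and put

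$$Q_i=\|x_i\|^2,\qquad Q=\sum_iQ_i,\qquad \Delta G^0=G(0)-G^*,\qquad M=\min\{N,K\}.$$

Since $G(0)=0$ and $G\ge-CN$ on the feasible set, we have $\Delta G^0\le CN$.

**Cost of Search.** A *score* is one inner product $\langle w_k,x_i\rangle$. Theorem 1 of Yen et al. (2016) gives

$$\mathbb E\,G(\alpha^t)-G^*\le\frac{2(QR^2+\Delta G^0)}{t/N+2} \tag{2}$$

after $t$ iterations, whose searches range over $Kt$ scores. Our goal is to keep (2), up to a constant, with a number of scores that grows like $t^{1/3}$.

## 3. Algorithm

### 3.1. FC-BCFW with Persistent Active Sets

Each sample has an active set $\mathcal A_i\supseteq\mathcal P_i$. Let $\mathcal C_i(\mathcal A)$ be the set of points of $\mathcal C_i$ supported on $\mathcal A$. As in PD-Sparse, a block update solves

$$\min_{\beta\in\mathcal C_i(\mathcal A_i)}\ \langle\nabla_iG(\alpha^t),\beta-\alpha_i^t\rangle+\frac{Q_i}{2}\|\beta-\alpha_i^t\|^2 . \tag{3}$$

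Write $W^t=W(\alpha^t)$, and let $z_k=\langle w_k^t,x_i\rangle$ for the current sample $i$. The *level* of an active set is the score that a new label must exceed:

$$m(\mathcal A)=\max\Big\{\min_{l\in\mathcal P_i}z_l-1,\ \max_{k\in\mathcal A\cap\mathcal N_i}z_k\Big\}.$$

**Algorithm 1: Persistent FC-BCFW**

Initialize $\alpha^0=0$ and $\mathcal A_i=\mathcal P_i$. For $t=0,1,\dots$:

1. If $t$ is a snapshot time, set $\tilde W=W^t$ and run Algorithm 2.
2. Draw $i\in[N]$ uniformly and independently of the past.
3. Draw $\mathcal S\subseteq\mathcal N_i$, including each label $k$ independently with probability $\pi_k$.
4. Compute the scores of $\mathcal A_i\cup\mathcal S$. If the largest score in $\mathcal S$ exceeds $m(\mathcal A_i)$, *insert* one label attaining it into $\mathcal A_i$.
5. Replace $\alpha_i$ by a solution of (3), and update $W$.

No label ever leaves an active set. We consider two choices of $\pi_k$. The *uniform rule* sets $\pi_k=1/\nu$ for some $\nu\ge1$ and takes no snapshots. The *drift rule* is described next.

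### 3.2. Drift-Sampled Search

Snapshots are taken at the times

$$t_r=Nr+Mr^3,\qquad r=0,1,2,\dots$$

The *drift* of label $k$ is $\delta_k=\|w^t_k-\tilde w_k\|$. Suppose that an active negative label $\omega$ scored at least as high as $k$ on sample $i$ at the latest snapshot. We call $\omega$ a *witness* for $k$. By Cauchy-Schwarz,

$$z_k-m(\mathcal A_i)\le z_k-z_\omega\le\|x_i\|(\delta_k+\delta_\omega). \tag{4}$$

The top-scoring label is a witness for all the others. However, one label may be on top for every sample, and its drift would then inflate all $NK$ bounds. We therefore limit how many samples can share a witness, and treat the labels that reach the limit recursively.

**Algorithm 2: Balanced Witnesses**

Set $U_0=[K]$. For $j=0,1,\dots$, while $U_j\neq\emptyset$:

1. Give each label of $U_j$ load $0$ and capacity $c_j=\lceil4^{j+1}N/M\rceil$.
2. For $i=1,\dots,N$, let $\omega_j(i)$ maximize $\langle\tilde w_k,x_i\rangle$ over the labels $k\in U_j\cap\mathcal N_i$ with load below $c_j$. Add it to $\mathcal A_i$ and increase its load by one. If no label qualifies, leave $\omega_j(i)$ undefined and use $\delta_{\omega_j(i)}=0$.
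3. Let $U_{j+1}$ be the set of labels whose load reached $c_j$.

The loads in a round sum to at most $N$, so $|U_{j+1}|\le N/c_j\le M4^{-j-1}$. Hence there are at most $1+\log_4K$ rounds, and together they compute at most $\frac43NK$ scores.

The layers $U_j\setminus U_{j+1}$ partition $[K]$. A label in layer $j$ stayed below capacity throughout round $j$. Therefore $\omega_j(i)$ is a witness for every negative label of sample $i$ in that layer.

The drift rule takes a parameter $B\ge QR^2+\Delta G^0$. For $k$ in layer $j$, it sets

$$\theta=\sqrt{B/N},\qquad \mu_k=\frac{\delta_k+\delta_{\omega_j(i)}}{\theta},\qquad \pi_k=1-e^{-\mu_k}. \tag{5}$$

If $\sum_{k\in[K]}\mu_k>K$, it sets every $\pi_k=1$ instead.

The choice $B=QR^2+CN$ is always admissible. It is at most $2QR^2$ when $CQ/N\ge1/4$, for instance for unit-norm data with $C=1$.

### 3.3. Convergence

The following is our main result. Its rate is proved in Appendix A and its search cost in Appendix B.

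**Theorem 1 (Cube-Root Search).** *For every instance of (1) and every $t\ge0$, Algorithm 1 with the drift rule satisfies*

$$\mathbb E\,G(\alpha^t)-G^*\le\frac{4B}{t/N+2}. \tag{6}$$

*The expected number of scores computed for snapshots and candidate sets $\mathcal S$ in the first $t$ iterations is at most*

$$650\,NK\Big(1+\min\big\{t/N,\ (t/M)^{1/3}\big\}\Big). \tag{7}$$

Taking $t=Ms^3$, an expected $O(s)$ sweeps of search give expected error at most $4BN/(Ms^3)$. For the same amount of search, (2) gives $O(B/s)$ and acceleration gives $O(B/s^2)$. Work on the active sets is counted in Section 4.2.

The uniform rule is simpler, and its bound does not involve $N/K$.

**Theorem 2 (Uniform Subsampling).** *Let $T=t/N$. Algorithm 1 with the uniform rule satisfies*

$$\mathbb E\,G(\alpha^t)-G^*\le\frac{4QR^2}{T+3\nu}+\frac{\nu^2(4QR^2+16\Delta G^0)}{(T+3\nu)^2}. \tag{8}$$

In Theorem 2 of Yen et al. (2016), $\nu$ multiplies the leading term. In (8) it multiplies only a second-order term. In particular, $\nu=\sqrt T$ preserves the order of (2) using $\sqrt T$ sweeps of search.

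The drift rule also produces an accurate classifier.

**Corollary 1 (Duality Gap).** *Under the drift rule, let $t\ge N$ and $\bar W=\frac1t\sum_{u=t}^{2t-1}W^u$. Then*

$$\mathbb E\,P(\bar W)-\min P\ \le\ \mathbb E\big[P(\bar W)+G(\alpha^{2t})\big]\ \le\ \frac{(5+\ln(2K))\,B}{t/N}.$$

## 4. Practical Issues

### 4.1. Drawing the Candidates

The set $\mathcal S$ can be drawn without visiting all labels. Under (5), it consists of the negative labels hit by a Poisson process with intensities $\mu_k$. This process is a superposition of two parts.

- The part with intensities $\delta_k/\theta$ is drawn from a binary tree of partial sums, in $O(\log K)$ time per point.
- The part with intensities $\delta_{\omega_j(i)}/\theta$ is uniform within each of the $O(\log K)$ layers.

When an entry of $w_k$ changes, $\delta_k^2$ is updated in constant time. Each changed label needs one tree update.

### 4.2. Time and Memory

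Let $d=\max_i nnz(x_i)$, $\bar k=\frac1N\sum_i|\mathcal P_i|$ and $T=t/N\ge1$. There are at most $t$ insertions and $1+T$ snapshots, so the average active set has size $O(\bar k+T\log K)$.

The projection of Yen et al. (2016) solves (3) in $O(|\mathcal A_i|\log|\mathcal A_i|)$ time. Storing $X^T\alpha$, $W$ and $\tilde W$ in hash tables, the expected number of arithmetic and table operations is

$$O\Big((d+\log K)\,N\Big[K(NT/M)^{1/3}+T\bar k+T^2\log K\Big]\Big). \tag{9}$$

The memory is $O(K+dN(\bar k+T\log K))$, and no table of all $NK$ scores is stored. Apart from logarithmic factors and the $O(K)$ label arrays, the active-set cost and the memory match the worst-case bounds of PD-Sparse.

## 5. Comparison

Table 1 compares worst-case bounds for reaching $\mathbb E\,G(\alpha)-G^*\le N\epsilon$ when $C$, $\bar k$ and all $\|x_i\|$ are $O(1)$.

*Table 1. Numbers of scores and label updates, up to constant factors.*

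| Method | Search | Active sets |
|---|---|---|
| PD-Sparse, exact search | $NK\epsilon^{-1}$ | $N\epsilon^{-2}$ |
| Accelerated coordinate descent | $NK\epsilon^{-1/2}$ | included in search |
| Uniform rule (Theorem 2) | $NK\epsilon^{-1/2}$ | $N\epsilon^{-2}$ |
| Drift rule (Theorem 1) | $NK(N/M)^{1/3}\epsilon^{-1/3}$ | $N\epsilon^{-2}\log K$ |

Counting both columns and ignoring logarithms, the drift rule improves on acceleration when $(N/M)^2\ll1/\epsilon\ll K^{2/3}$. For $K=\Theta(N)$ and $\epsilon\ge K^{-3/5}$, its entire running time is $\tilde O(dNK\epsilon^{-1/3})$, compared with $\tilde O(dNK\epsilon^{-1/2})$.

We have not optimized constants, we report no experiments, and we do not claim that the exponent $1/3$ is optimal. The comparison leaves aside devices that make a sweep cheaper on suitable data. These include a very sparse $W$, feature sampling, hashing (Xu et al., 2021) and a stored $N\times N$ Gram matrix.

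## 6. Appendix A: Convergence Proof

Let $\mathcal F_t$ be the history through step 1 of iteration $t$, and let $i$ be the sample drawn in that iteration. Let $\mathcal A$ and $\mathcal A^+$ be its active set before and after step 4, with levels $m$ and $m^+$. Let $-p_t$ be the optimal value of (3), and define

$$v^t=\alpha_i^{t+1}-\alpha_i^t,\qquad g_t=\max_{\beta\in\mathcal C_i(\mathcal A^+)}\langle\nabla_iG(\alpha^t),\alpha_i^t-\beta\rangle,$$

$$a_t=\mathbb E\,p_t,\qquad h_t=\mathbb E\,G(\alpha^t)-G^*.$$

### 6.1. One Iteration

**Lemma 1.** *The following hold for every outcome of the iteration.*

*(a) $G(\alpha^t)-G(\alpha^{t+1})\ge p_t\ge\frac{Q_i}2\|v^t\|^2$.*

*(b) For $\gamma\in[0,1]$ and $\beta\in\mathcal C_i(\mathcal A^+)$,*

$$p_t\ge\gamma\langle\nabla_iG(\alpha^t),\alpha_i^t-\beta\rangle-\tfrac{\gamma^2}2Q_i\|\alpha_i^t-\beta\|^2 .$$

*In particular, $p_t\ge\gamma g_t-\gamma^2Q_iR^2/2$.*

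*(c) $g_t\ge C(m^+-m)$, and every $\beta\in\mathcal C_i$ satisfies*

$$\langle\nabla_iG(\alpha^t),\alpha_i^t-\beta\rangle\le g_t+\sum_{k\in\mathcal N_i}|\beta_k|(z_k-m^+)_+ .$$

*Proof.* The function $\Omega^*$ is 1-smooth and $\|x_iv^T\|_F^2=Q_i\|v\|^2$. Hence the objective of (3) bounds the change in $G$ from above. That objective is $Q_i$-strongly convex and vanishes at the feasible point $\alpha_i^t$. These facts give (a). Evaluating it at $\alpha_i^t+\gamma(\beta-\alpha_i^t)$ gives (b).

For (c), let $\underline z=\min_{l\in\mathcal P_i}z_l$. The vertices of $\mathcal C_i(\mathcal A^+)$ are $0$ and the vectors with $C$ on one positive label and $-C$ on one active negative label. Therefore

$$g_t=\langle\nabla_iG(\alpha^t),\alpha_i^t\rangle+C(1+m^+-\underline z).$$

The same expression with $m$ in place of $m^+$ is the maximum over $\mathcal C_i(\mathcal A)$. It is nonnegative because $\alpha_i^t\in\mathcal C_i(\mathcal A)$. Thus $g_t\ge C(m^+-m)$. Finally, since $1+m^+-\underline z\ge0$,

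$$-\langle\nabla_iG(\alpha^t),\beta\rangle\le\sum_{k\in\mathcal N_i}|\beta_k|(1+z_k-\underline z)\le C(1+m^+-\underline z)+\sum_{k\in\mathcal N_i}|\beta_k|(z_k-m^+)_+ .\qquad\square$$

Define the search error

$$\xi_t=\mathbb E\sum_{k\in\mathcal N_i}|\alpha^*_{ik}|(z_k-m^+)_+ .$$

Apply Lemma 1(c) with $\beta=\alpha_i^*$, bound $g_t$ by Lemma 1(b), and take expectations. Since $i$ is uniform and $G$ is convex, every deterministic $\gamma\in(0,1]$ satisfies

$$\frac{h_t}N\le\frac{a_t}\gamma+\frac{\gamma QR^2}{2N}+\xi_t. \tag{10}$$

Lemma 1(a) also gives $a_t\le h_t-h_{t+1}$. The next lemma charges $\xi_t$ to insertions.

**Lemma 2.** *Condition on $\mathcal F_t$ and $i$. For $k\in\mathcal N_i$, let $I_k$ be the event that step 4 inserts $k$. Then*

$$\pi_k\,\mathbb E(z_k-m^+)_+\le(1-\pi_k)\,(z_k-m)_+\,\Pr(I_k).$$

*Proof.* Let $H$ be the event that $z_k$ strictly exceeds both $m$ and every score in $\mathcal S\setminus\{k\}$. This event is independent of whether $k\in\mathcal S$.

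The variable $(z_k-m^+)_+$ is at most $(z_k-m)_+$, and it vanishes unless $H$ occurs and $k\notin\mathcal S$. Its expectation is thus at most $(1-\pi_k)(z_k-m)_+\Pr(H)$. If $H$ occurs and $k\in\mathcal S$, then $k$ is inserted. Hence $\Pr(I_k)\ge\pi_k\Pr(H)$, and the claim follows. $\square$

An active negative label never scores above the level, and active sets only grow. Consequently, **each pair $(i,k)$ is inserted at most once in the whole run.**

### 6.2. Proof for the Rate in Theorem 1

We claim that under the drift rule, conditionally on $\mathcal F_t$ and $i$,

$$\mathbb E(z_k-m^+)_+\le\theta\|x_i\|\Pr(I_k). \tag{11}$$

The left side is zero if $\pi_k=1$. By (4), it is also zero if $\mu_k=0$. In the remaining case, (4) and the inequality $\mu e^{-\mu}\le1-e^{-\mu}$ give

$$(1-\pi_k)(z_k-m)_+\le\theta\|x_i\|\,\mu_ke^{-\mu_k}\le\theta\|x_i\|\,\pi_k,$$

so (11) follows from Lemma 2.

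Multiply (11) by $|\alpha_{ik}^*|$, sum over $k$, take expectations, and sum over $t$. Since each pair is inserted at most once,

$$\sum_{t\ge0}\xi_t\le\theta\sum_i\|x_i\|\sum_{k\in\mathcal N_i}|\alpha_{ik}^*|\le\theta C\sum_i\|x_i\|\le\theta C\sqrt{NQ}=\tfrac12\sqrt{BQR^2}\le\frac B2. \tag{12}$$

Now put $\tau=t+2N$ and take $\gamma=2N/\tau$ in (10). This gives

$$h_{t+1}\le\Big(1-\frac2\tau\Big)h_t+\frac{2NQR^2}{\tau^2}+\frac{2N\xi_t}\tau .$$

Let $B_t=B+2\sum_{u<t}\xi_u$. We show by induction that $h_t\le2NB_t/(t+2N)$. At $t=0$ this is $\Delta G^0\le B$. For the induction step, $\tau\ge2$ and $QR^2\le B_t$ give

$$h_{t+1}\le\frac{2NB_t(\tau-1)}{\tau^2}+\frac{2N\xi_t}{\tau}\le\frac{2N(B_t+2\xi_t)}{\tau+1}.$$

By (12), $B_t\le2B$, which proves (6). $\square$

### 6.3. Proof for Theorem 2

Let $b_t=|\alpha_{ik}^*|$ if iteration $t$ inserts the pair $(i,k)$, and let $b_t=0$ if it inserts nothing. Put $\sigma_t=\mathbb E[Q_ib_t^2]$. Since each pair is inserted at most once,

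$$\sum_t\sigma_t\le\sum_iQ_i\sum_{k\in\mathcal N_i}(\alpha_{ik}^*)^2\le QC^2=QR^2/4.$$

On the event $I_k$ we have $z_k=m^+$. Lemma 2 with $\pi_k=1/\nu$ therefore gives

$$\xi_t\le\nu\,\mathbb E[b_t(m^+-m)].$$

Fix $\eta\in(0,1]$. Lemma 1 holds for every outcome, so we may apply parts (b) and (c) with the random step $\eta b_t/C\in[0,1]$. This yields

$$p_t\ge\eta b_t(m^+-m)-2\eta^2Q_ib_t^2,\qquad\text{and hence}\qquad \xi_t\le\frac{\nu a_t}\eta+2\nu\eta\sigma_t .$$

Substitute this into (10) with $\tau=t+4N\nu$, $\gamma=4N/\tau$ and $\eta=4N\nu/\tau$:

$$\frac{h_t}N\le\frac{\tau a_t}{2N}+\frac{2QR^2}\tau+\frac{8N\nu^2\sigma_t}\tau .$$

Using $a_t\le h_t-h_{t+1}$ and $\tau(\tau-2)\le(\tau-1)^2$, we obtain

$$\tau^2h_{t+1}\le(\tau-1)^2h_t+4NQR^2+16N^2\nu^2\sigma_t .$$

Telescoping gives

$$(t+4N\nu-1)^2h_t\le16N^2\nu^2\Delta G^0+4NQR^2t+4N^2\nu^2QR^2 .$$

Since $t+4N\nu-1\ge N(T+3\nu)$, the bound (8) follows. $\square$

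### 6.4. Proof for Corollary 1

The first inequality is weak duality. For the second, let

$$\mathcal L(W,\beta)=\Omega(W)-\sum_i\langle W^Tx_i+e_i,\beta_i\rangle .$$

Then $P(W)=\max_\beta\mathcal L(W,\beta)$, where $\beta$ ranges over the feasible set of (1). Fenchel's equality gives

$$\langle\nabla G(\alpha^u),\alpha^u-\beta\rangle=G(\alpha^u)+\mathcal L(W^u,\beta).$$

Let $q_{ik}^u$ be the probability, given $\mathcal F_u$, that iteration $u$ inserts the pair $(i,k)$. By Lemma 1(c) and (11), every history and every feasible $\beta$ satisfy

$$\frac1N\langle\nabla G(\alpha^u),\alpha^u-\beta\rangle\le\mathbb E[g_u\mid\mathcal F_u]+\theta\sum_i\|x_i\|\sum_{k\in\mathcal N_i}|\beta_{ik}|\,q^u_{ik}.$$

Average over $u=t,\dots,2t-1$ and maximize over $\beta$. The function $\mathcal L$ is convex in $W$, and $G(\alpha^u)$ is nonincreasing. With $\Lambda_{ik}=\sum_{u=t}^{2t-1}q_{ik}^u$, we get

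$$P(\bar W)+G(\alpha^{2t})\le\frac Nt\sum_{u=t}^{2t-1}\mathbb E[g_u\mid\mathcal F_u]+\frac Nt\,\theta C\sum_i\|x_i\|\max_{k\in\mathcal N_i}\Lambda_{ik}. \tag{13}$$

By Lemma 1(b) with $\gamma=N/t$ and by (6), the first term has expectation at most $h_t+NQR^2/(2t)\le5NB/t$.

For the second term, a pair is inserted at most once, so $\mathbb E[\sum_{u'\ge u}q_{ik}^{u'}\mid\mathcal F_u]\le1$ for every $u$. Conditioning successively, as in Khasminskii's lemma, gives

$$\mathbb E\,\Lambda_{ik}^n\le n!\sum_{u_1\le\dots\le u_n}\mathbb E\big[q_{ik}^{u_1}\cdots q_{ik}^{u_n}\big]\le n!\,.$$

Hence $\mathbb E\,e^{\Lambda_{ik}/2}\le2$, and Jensen's inequality gives $\mathbb E\max_k\Lambda_{ik}\le2\ln(2K)$. By (12), $\theta C\sum_i\|x_i\|\le B/2$. The second term of (13) therefore has expectation at most $NB\ln(2K)/t$. $\square$

## 7. Appendix B: Bounds for the Search Cost (7)

We first bound the number of candidates by the drift of $W$, and then bound the drift by the decrease of $G$. Let $n_t$ be the number of Poisson points drawn in iteration $t$, or $K$ if the rule sets every $\pi_k=1$. Thus $|\mathcal S|\le n_t$.

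**Lemma 3.** *Under the drift rule,*

$$\mathbb E[n_t\mid\mathcal F_t]\le\min\Big\{K,\ \frac{5.5\,K}{\theta\sqrt M}\,\|W^t-\tilde W\|_F\Big\}.$$

*Proof.* Given $i$, the expectation of $n_t$ is $\min\{K,\sum_k\mu_k\}$. It remains to average $\sum_k\mu_k$ over $i$. Note that $\|\delta\|=\|W^t-\tilde W\|_F$.

In round $j$ of Algorithm 2, the loads sum to at most $N$, and each is at most $c_j\le5\cdot4^jN/M$. By Cauchy-Schwarz,

$$\sum_i\delta_{\omega_j(i)}\le\sqrt{Nc_j}\,\|\delta\|\le\frac{\sqrt5\,2^jN}{\sqrt M}\|\delta\| .$$

Since $|U_j|\le K4^{-j}$,

$$\frac1N\sum_i\Big(\sum_k\delta_k+\sum_j|U_j|\,\delta_{\omega_j(i)}\Big)\le\Big(\sqrt K+\frac{\sqrt5K}{\sqrt M}\sum_{j\ge0}2^{-j}\Big)\|\delta\|\le\frac{(1+2\sqrt5)K}{\sqrt M}\|\delta\| .$$

Dividing by $\theta$ proves the lemma. $\square$

**Lemma 4.** *Fix integers $s\ge0$ and $\ell\ge N$, and let $\Delta=h_s-h_{s+\ell}$. Then*

$$\sum_{t=s}^{s+\ell-1}\mathbb E\|W^t-W^s\|_F^2\le12\,\ell\Delta .$$

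*Proof.* Sums over $t$ run from $s$ to $s+\ell-1$, so $\sum_ta_t\le\Delta$. Let

$$E_t=\mathbb E\sum_{j=1}^NQ_j\|\alpha_j^t-\alpha_j^s\|^2,\qquad \gamma=\frac N{2\ell}\le\frac12 .$$

The sample $i$ is uniform given $\mathcal F_t$, so $\mathbb E[Q_i\|\alpha_i^t-\alpha_i^s\|^2]=E_t/N$. Young's inequality and Lemma 1(a) give

$$E_{t+1}-E_t=\mathbb E\big[2Q_i\langle\alpha_i^t-\alpha_i^s,v^t\rangle+Q_i\|v^t\|^2\big]\le\frac{\gamma E_t}N+2\Big(1+\frac1\gamma\Big)a_t\le\frac{E_t}{2\ell}+\frac{6\ell}Na_t .$$

Let $E_{\max}$ be the maximum of $E_t$ over $s\le t\le s+\ell$. Summing from $E_s=0$ gives $E_{\max}\le E_{\max}/2+6\ell\Delta/N$. Hence $E_{\max}\le12\ell\Delta/N$.

Because active sets only grow, $\alpha_i^s\in\mathcal C_i(\mathcal A^+)$ at every iteration $t\ge s$. Apply Lemma 1(b) with $\beta=\alpha_i^s$ and take expectations:

$$\mathbb E\langle\nabla G(\alpha^t),\alpha^t-\alpha^s\rangle\le\frac{Na_t}\gamma+\frac{\gamma E_t}2\le2\ell a_t+3\Delta. \tag{14}$$

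A convex function $f$ with 1-Lipschitz gradient satisfies

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|^2$$

(Nesterov, 2004, Theorem 2.1.5). Apply this to $\Omega^*$ at $x=X^T\alpha^t$ and $y=X^T\alpha^s$. The linear part of $G$ cancels, so

$$\tfrac12\|W^t-W^s\|_F^2\le G(\alpha^s)-G(\alpha^t)+\langle\nabla G(\alpha^t),\alpha^t-\alpha^s\rangle .$$

By (14), the right side has expectation at most $4\Delta+2\ell a_t$. Its sum over $t$ is at most $6\ell\Delta$. $\square$

**Proof for (7).** Epoch $r$ consists of the iterations $t_r,\dots,t_{r+1}-1$. Its length is

$$\ell_r=N+M(3r^2+3r+1)\ge N.$$

The first $t$ iterations lie in epochs $0,\dots,J-1$, where $J\le1+\min\{t/N,(t/M)^{1/3}\}$. We bound the cost of these $J$ complete epochs. Their snapshots compute at most $\frac43JNK$ scores.

If $Mr^2<N$, then $\ell_r\le8N$. By Lemma 3, such an epoch draws at most $8NK$ candidates in expectation.

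If $Mr^2\ge N$, then $r\ge1$ and $\ell_r\le8Mr^2$. Put $\Delta_r=h_{t_r}-h_{t_{r+1}}$. Lemmas 3 and 4 and Cauchy-Schwarz give

$$\sum_{u=t_r}^{t_{r+1}-1}\mathbb E\,n_u\le\frac{5.5K}{\theta\sqrt M}\sqrt{\ell_r\cdot12\,\ell_r\Delta_r}\le\frac{160K\sqrt M}{\theta}\,r^2\sqrt{\Delta_r}. \tag{15}$$

By (6), $h_{t_r}\le4NB/(Mr^3)$ for $r\ge1$. Summation by parts yields

$$\sum_{r=1}^{J-1}r^4\Delta_r\le\sum_{r=1}^{J-1}\big(r^4-(r-1)^4\big)h_{t_r}\le\frac{16JNB}M .$$

By Cauchy-Schwarz, $\sum_{r=1}^{J-1}r^2\sqrt{\Delta_r}\le4J\sqrt{NB/M}$. Since $\theta=\sqrt{B/N}$, the bounds (15) sum to at most $640JNK$.

The expected total is at most $(\frac43+8+640)JNK\le650JNK$. This proves (7) and completes the proof of Theorem 1. $\square$
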